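\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{The Worst-Case Convergence Time for Distributed Binary Consensus as a Function of the Voting Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the four-state binary consensus algorithm of B\'en\'ezit et al., in which nodes contact uniformly chosen neighbors asynchronously. The best universal bound known on its expected convergence time is $O(N^3\log N)$ clock ticks for a connected graph of size $N$. Let $D\ge1$ be the number of votes by which the majority leads. We prove the upper bound $\pi^{-2}N^3\big(\ln(N/D)+4\ln N/(D+1)\big)+O(N^3)$ for every connected graph, and show that a line with sorted votes needs $\pi^{-2}N^3\ln(N/D)+O(N^3)$ ticks. The worst case is therefore $\Theta(N^3\log(N/D))$ for all $D\le N/2$, and its leading constant is $1/\pi^2$ whenever $D\to\infty$ and $D=o(N)$. For bounded $D$ the constant is determined within a factor of three. The proof uses electric networks, a rearrangement inequality, and an analysis of annihilating random walks.
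\end{abstract}

\section{Introduction}
\label{sec:intro}

Gossip algorithms let the nodes of a network compute an average through pairwise exchanges \cite{Boyd}, and their quantized versions do so with finite memory and finite messages \cite{Kashyap}. Binary voting is the smallest problem of this kind. Every node starts with \emph{``yes''} or \emph{``no''}, and all nodes must learn which answer is more common. B\'en\'ezit et al.\ \cite{Benezit} solved it on every connected graph with two bits per node. In a sensor network each exchange costs energy, and the topology may be unknown when the sensors are deployed. One then wants to know how many exchanges can be needed in the worst case, and how much is saved when the vote is not close.

Shang et al.\ \cite{Shang12} bounded the expected convergence time by $O(N^4\log N)$ clock ticks on any connected graph with $N$ nodes. They later sharpened their hitting time estimate, which gives $O(N^3\log N)$ \cite{Shang15}. To our knowledge this is still the best universal bound. Ba\c{s}ar et al.\ \cite{Basar} obtained the same order for quantized consensus with Metropolis rates on static graphs. Bounds that involve the voting margin $D$ are due to Draief and Vojnovi\'c \cite{Draief}, in terms of eigenvalues of contact rate matrices, and to Rybicki et al.\ \cite{Rybicki}, who proved $O(\tau_{\rm rel}(N/D)\log N)$ when edges are sampled uniformly and $\tau_{\rm rel}$ is the relaxation time. On a line with $D/N$ fixed in $(0,1)$, both are still of order $N^3\log N$.

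We show that the worst case over graphs and placements of the votes is $\Theta(N^3\log(N/D))$ for $1\le D\le N/2$. In particular, the logarithm disappears on every graph when the majority leads by a fixed fraction. We also find the leading constant, $1/\pi^2$, whenever $D\to\infty$ and $D=o(N)$. Taken over all margins $D\ge1$, the worst case lies between $\pi^{-2}N^3\ln N$ and $3\pi^{-2}N^3\ln N$, up to $O(N^3)$.

One step of the proof shows that the line asymptotically minimizes the spectral gap of the gossip random walk among connected graphs. The corresponding problem for simple random walk was solved in \cite{Aksoy}, and for regular graphs recently in \cite{Zhu}\cite{Abdi}. On regular graphs the two walks agree up to speed, but those results do not cover the gossip walk on irregular graphs.

Section \ref{sec:problem} sets up the model. Section \ref{sec:main} states the main theorem and proves the upper bound. Section \ref{sec:line} analyzes line networks, which supply the lower bounds, and Section \ref{sec:end} concludes.

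\section{Problem Statement}
\label{sec:problem}

Let $\mathcal{G}=(\V,\mathcal{E})$ be a simple connected graph with $N\ge2$ nodes. Node $x$ has neighbor set $\mathcal{N}_x$ and degree $d_x$. Each node carries an independent Poisson clock of rate 1. At a tick of its clock, the node picks a neighbor uniformly at random, and the edge between them is activated. Thus the edge $xy$ is activated at rate
\begin{equation}
w_{xy}=\frac1{d_x}+\frac1{d_y}.
\end{equation}
We put $w_{xy}=0$ if $xy$ is not an edge.

A node holds a strong or weak, positive or negative opinion, written $S^+,S^-,W^+,W^-$. Initially all opinions are strong. The update rules of \cite{Benezit}\cite{Shang12} can be phrased as follows. The ends of the activated edge exchange their opinions, and then:
\begin{enumerate}
\item if the opinions are $S^+$ and $S^-$, both become weak and keep their signs;
\item if exactly one is strong, the weak one takes the sign of the strong one;
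\item otherwise nothing more happens.
\end{enumerate}

\begin{mydef}[Margin]
The margin $D$ is the initial number of majority votes minus the initial number of minority votes. We assume $D\ge1$ and take the majority to be positive.
\end{mydef}

The number of $S^+$ opinions always exceeds the number of $S^-$ opinions by $D$. As in \cite{Draief}\cite{Shang12}, we split a run into two stages. Stage 1 lasts for a time $T_1$, until no $S^-$ is left. Stage 2 lasts for a further time $T_2$, until no $W^-$ is left. From then on all opinions are positive.

\begin{mydef}[Convergence Time]
$\T(N,D)$ is the largest expected number of clock ticks until all opinions are positive, over all connected graphs with $N$ nodes and all initial votes with margin $D$. $\T_1(N,D)$ is the same quantity for Stage 1 alone.
\end{mydef}

The proofs are in continuous time. Ticks occur at total rate $N$, so by optional stopping the expected number of ticks in Stage $i$ is $N\,\E T_i$.

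\section{The Worst-Case Convergence Time for Distributed Binary Consensus}
\label{sec:main}

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $N\ge2$ and $1\le D\le N$ with $N-D$ even,
\begin{equation}\label{eq:main}
\frac{N^3}{\pi^2}\ln\frac ND-CN^3\;\le\;\T(N,D)\;\le\;\frac{N^3}{\pi^2}\left(\ln\frac ND+\frac{4\ln N}{D+1}\right)+CN^3
\end{equation}
and
\begin{equation}\label{eq:main1}
\left|\T_1(N,D)-\frac{N^3}{\pi^2}\ln\frac ND\right|\le CN^3 .
\end{equation}
Moreover, $\T(N,D)=\Theta(N^3\ln(N/D))$ uniformly for $D\le N/2$.
\end{thm}

The two sides of (\ref{eq:main}) differ by $O(N^3)$ when $D\ge\ln N$. Their ratio tends to 1 when $D\to\infty$ and $D=o(N)$, as one sees by separating the cases $D\le\sqrt N$ and $D>\sqrt N$.

The argument in \cite{Shang12}\cite{Shang15} waits until all pairs of opposite opinions have met. We instead show that the number of strong opinions decays at the rate of the heat equation on a line, or faster, until $O(D)$ of them remain. An estimate on meetings then finishes both stages.

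\subsection{Definitions and Notation}

The letter $C$ denotes absolute constants that may change from line to line. For bounded $N$ there are finitely many instances, each with finite expected convergence time. We may therefore assume that $N$ is large.

\begin{mydef}[Tokens and Meetings]
We regard each opinion as written on a token. An activated edge exchanges the tokens at its ends, and we say that these two tokens meet. A meeting of an $S^+$ with an $S^-$ is an annihilation.
\end{mydef}

The motion of the tokens does not depend on their opinions. A single token performs the biased random walk of \cite{Shang12}, with generator
\[
Lf(x)=\sum_y w_{xy}\big(f(y)-f(x)\big).
\]
Let $P_t=e^{tL}$. This is a symmetric stochastic matrix, with entries $p_t(x,y)$ and largest entry $p_t^*$. Inner products and the norm $\|\cdot\|$ are Euclidean. The energy of $f:\V\to\mathbb{R}$ is
\[
\Q(f)=-\langle f,Lf\rangle=\sum_{xy\in\mathcal{E}}w_{xy}\big(f(x)-f(y)\big)^2 .
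\]
For $A\subseteq\V$, let $\Q_A(f)$ be the same sum with $w_{xy}$ halved on the edges that have an end in $A$.

We will use a standard fact, as in \cite{Ikeda}\cite{Shang15}: \emph{the neighbors that any node has on a shortest path lie among three consecutive nodes of that path.} Otherwise the path could be shortened.

\subsection{The Electric Analogy}

View $w_{xy}$ as a conductance, so that $\Q(f)$ is the power dissipated by the voltage $f$. The resistance of an edge satisfies
\begin{equation}\label{eq:res}
\frac1{w_{xy}}\le\min\left\{d_x,\ d_y,\ \frac{d_x+d_y}4\right\}.
\end{equation}
The first lemma follows the method of Nash \cite{Nash}.

\begin{lem}\label{heat}
$p_t^*\le\max\{2/N,\,4/\sqrt t\}$ for all $t>0$.
\end{lem}
\begin{proof}
Let $f=p_t(x,\cdot)$, $u(t)=\|f\|^2=p_{2t}(x,x)$, and $m=\max f\ge u(t)$. Suppose $u(t)>2/N$. The set $A=\{f>m/2\}$ has $|A|<2/m<N$.

Take a shortest path $v_0,\dots,v_\ell$ from a maximizer of $f$ to $\V\setminus A$. The nodes $v_0,\dots,v_{\ell-2}$ have all their neighbors in $A$, so their degrees sum to at most $3|A|$. By (\ref{eq:res}), the path up to $v_{\ell-1}$ has resistance at most $3|A|$. If $v_{\ell-1}$ has $q\ge1$ neighbors outside $A$, the edges to them have total conductance at least $q/(q+|A|-1)\ge1/|A|$. Hence
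\[
\Q(f)\ge\Q(\max\{f,m/2\})\ge\frac{(m/2)^2}{4|A|}\ge\frac{m^3}{32}.
\]
So $u'=-2\Q(f)\le-u^3/16$ as long as $u>2/N$. Since $u$ is nonincreasing, $u(t)\le\max\{2/N,\sqrt{8/t}\}$. Finally, $p_t(x,y)^2\le p_t(x,x)p_t(y,y)$.
\end{proof}

\begin{thm}\label{gap}
There is an absolute constant $C_0$ such that, with
\begin{equation}\label{eq:gamma}
\gamma=\frac{\pi^2}{N^2}\left(1+\frac{C_0}{\ln N}\right)^{-1},\qquad \mu=\frac\gamma4,
\end{equation}
the following hold on every connected graph with $N$ nodes.
\begin{itemize}
\item[(a)] $\Q(f)\ge\gamma\|f\|^2$ whenever $\sum_xf(x)=0$.
\item[(b)] $\Q_A(f)\ge\mu\|f\|^2$ whenever $f$ vanishes on a nonempty set $A$.
\end{itemize}
\end{thm}

In the spirit of classical rearrangement \cite{Polya}, we turn $f$ into a function on an interval of length about $N$. Sorting the values of $f$ is not enough, because $f$ can make a large jump cheaply across an edge between two nodes of high degree. We fill such a jump by spreading the neighbors of each end symmetrically about the value at that end.

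\begin{proof}
We prove (a), and then give the changes needed for (b). Normalize $\Q(f)=1/N$. Let $v_0,\dots,v_\ell$ be a shortest path from a minimizer of $f$ to a maximizer. Write $e_i=v_{i-1}v_i$ and $\Delta_i=|f(v_i)-f(v_{i-1})|$. Then
\begin{equation}\label{eq:crude}
\sum_{xy\in\mathcal{E}}\big(f(x)-f(y)\big)^2\le1,\qquad \sum_i\Delta_i\le2 .
\end{equation}
The first bound holds because $w_{xy}\ge2/N$ on edges. For the second, the degrees on the path sum to at most $3N$, so its resistance is at most $3N/2$ by (\ref{eq:res}), and we apply Cauchy--Schwarz. Both bounds need only $\Q(f)\le2/N$.

\emph{Step 1: three kinds of edges.}
Rank the $\Delta_i$ in decreasing order, padding the list with zeros. As $k$ runs over the powers of 8 in $[N^{1/20},N^{1/10}]$, the ranges of ranks $(k,8k]$ are disjoint. So for one such $k$, the entries with ranks in $(k,8k]$ sum to at most $C/\ln N$. Fix this $k$.

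Call a path edge \emph{long} if its rank is at most $k$ or if it is $e_1$. Call any other $e_i$ a \emph{buffer} if $|i-j|\le3$ for some long $e_j$. Call the remaining path edges \emph{ordinary}. There are at most $6(k+1)\le7k$ buffers, so
\begin{equation}\label{eq:buffer}
\sum_{e_i\text{ buffer}}\Delta_i\le\frac C{\ln N},\qquad \Delta_i\le\frac2k\ \text{ for ordinary }e_i .
\end{equation}
Put $I_i=[\max_{j<i}f(v_j),\ \max_{j\le i}f(v_j)]$. These intervals have disjoint interiors and cover $[\min f,\max f]$. If the length $|I_i|$ is positive, then $I_i\subseteq[f(v_{i-1}),f(v_i)]$. From now on we ignore ordinary edges with $|I_i|=0$.

\emph{Step 2: ordinary edges.}
For an ordinary edge $e_i=xy$, let $U_i=\mathcal{N}_x\cup\mathcal{N}_y$, let $d=d_x+d_y$, and let $c$ be the number of common neighbors of $x$ and $y$. Common neighbors are off the path, and $U_i$ also contains $v_{i-2},v_{i-1},v_i$. Thus $|U_i|=d-c\ge3+c$, and
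\[
(4+c)|U_i|-4d=c\,(|U_i|-4)\ge0 .
\]
Let $f_i$ be $f$ truncated to the interval $I_i$, so that $|f_i(x)-f_i(y)|=|I_i|$. The edge $xy$ has resistance at most $d/4$. Each of the $c$ routes through a common neighbor has resistance at most $d$. The energy of $f_i$ on these edges is therefore at least $(4+c)|I_i|^2/d\ge4|I_i|^2/|U_i|$. None of these edges is long. Also, $\sum_i|f_i(u)-f_i(v)|\le|f(u)-f(v)|$ for all nodes $u,v$. Summing over $i$ gives
\begin{equation}\label{eq:ord}
\sum_{e_i\text{ ordinary}}\frac{4|I_i|^2}{|U_i|}\le\Q(f)-\sum_{e_i\text{ long}}w_{e_i}\Delta_i^2 .
\end{equation}
By the shortest path fact, each node lies in at most four of the sets $U_i$. A neighbor of an end of a long edge lies in none of them, because of the buffers.

\emph{Step 3: long edges.}
Let $X$ be the set of ends of long edges, so $|X|\le2k+2$. For each long edge $e_i=xy$, divide $\Delta_i$ between $x$ and $y$ in the ratio $d_x:d_y$. Let $\rho_x$ be the largest share that $x$ receives, and let $J_x=[f(x)-\rho_x,f(x)+\rho_x]$. Then $J_x\cup J_y$ covers the interval between $f(x)$ and $f(y)$, and
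\begin{equation}\label{eq:long}
\sum_{x\in X}\frac{|J_x|^2}{d_x}\le\sum_{e_i=xy\text{ long}}\frac{4\Delta_i^2}{d_x+d_y}\le\sum_{e_i\text{ long}}w_{e_i}\Delta_i^2 .
\end{equation}
Scan $X$ in decreasing order of $\rho_x$. Discard $x$ if it has at least $\sqrt N$ common neighbors with a node $x'$ already kept, and keep it otherwise. If $x$ is discarded, the first bound in (\ref{eq:crude}) gives $\sqrt N\,(f(x)-f(x'))^2/2\le1$. As $\rho_x\le\rho_{x'}$, the set $J_x\setminus J_{x'}$ then has length at most $2N^{-1/4}$.

Let $B$ be the part of $[\min f,\max f]$ covered neither by an ordinary $I_i$ nor by a kept $J_x$. By (\ref{eq:buffer}),
\[
|B|\le C/\ln N+2|X|N^{-1/4}=O(1/\ln N).
\]

\emph{Step 4: rearrangement.}
We build a measure $\nu$ on the real line. Mass sent to an interval is spread uniformly on it, and forms an atom if the interval is a point.
\begin{itemize}
\item A node adjacent to at least one kept node sends mass 1 to $J_x$ for each kept neighbor $x$.
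\item Any other node $z$ sends mass $1/4$ to each ordinary $I_i$ with $z\in U_i$. It puts the rest of one unit of mass at the point $f(z)$.
\item The set $B$ receives mass with density $N$.
\end{itemize}
By the end of Step 2 this is well defined, each ordinary $I_i$ receives mass $|U_i|/4$, and each kept $J_x$ receives mass $d_x$. Two kept nodes share fewer than $\sqrt N$ neighbors, so the total mass is
\[
M\le N+|X|^2\sqrt N+N|B|=N\big(1+O(1/\ln N)\big).
\]
The support of $\nu$ is an interval. On it, the absolutely continuous part of $\nu$ has a positive, piecewise constant density $\varrho$. The quantile function $q:[0,M]\to\mathbb{R}$ of $\nu$ is therefore continuous and piecewise linear. By (\ref{eq:ord}) and (\ref{eq:long}),
\begin{equation}\label{eq:q}
\int_0^M(q')^2=\int\frac{ds}{\varrho(s)}\le\sum_{e_i\text{ ordinary}}\frac{4|I_i|^2}{|U_i|}+\sum_{x\text{ kept}}\frac{|J_x|^2}{d_x}+\frac{|B|}N\le\frac{1+|B|}N .
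\end{equation}

\emph{Step 5: comparison of norms.}
Let $g(z)$ be the mean of the unit of mass sent by $z$. If $z$ sent several units, choose one of them. With $\sigma(z)=\max_{y\in\mathcal{N}_z}|f(y)-f(z)|$, we have
\begin{equation}\label{eq:disp}
|g(z)-f(z)|\le\sigma(z)+2/k .
\end{equation}
By (\ref{eq:crude}), $\|\sigma\|^2\le2$, so the right side of (\ref{eq:disp}) has norm $O(\sqrt N/\ln N)$. Let $a$ be the mean of $q$. Jensen's inequality and Wirtinger's inequality on an interval give
\[
\|g-a\|^2\le\int(s-a)^2\,d\nu(s)=\int_0^M(q-a)^2\le\frac{M^2}{\pi^2}\int_0^M(q')^2 .
\]
Hence $\|f\|\le\|f-a\|\le(1+O(1/\ln N))\sqrt N/\pi$. Since $N=N^2\Q(f)$, this proves (a).

\emph{Part (b).}
Replacing $f$ by $|f|$, assume $f\ge0$. Normalize $\Q_A(f)=1/N$, so that $\Q(f)\le2/N$. Use a shortest path from $A$ to a maximizer of $f$. Among the edges whose energy was used in (\ref{eq:ord}) and (\ref{eq:long}), only $e_1$ has an end in $A$.

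We make two changes. Divide $\Delta_1$ between $v_0$ and $v_1$ in the ratio $4d_{v_0}:d_{v_1}$, and take the one-sided interval $J_{v_0}=[0,\rho_{v_0}]$. The contribution of $e_1$ to the middle sum in (\ref{eq:long}) becomes
\[
\frac{4\Delta_1^2}{4d_{v_0}+d_{v_1}}\le\frac12w_{e_1}\Delta_1^2,
\]
because $(4d_{v_0}+d_{v_1})w_{e_1}\ge9$. The estimate on $J_x\setminus J_{x'}$ remains valid inside $[0,\infty)$, which is all that the bound on $|B|$ needs. So (\ref{eq:q}) still holds.

A unit of mass sent to $J_{v_0}$ has mean at least $f(v_0)=0$. In place of (\ref{eq:disp}) we thus have $0\le f\le g+\sigma+2/k$, and so $\|f\|\le\|g\|+O(\sqrt N/\ln N)$. The function $q$ vanishes at some point of $[0,M]$. On each side of that point we apply Wirtinger's inequality for functions vanishing at one end. This gives $\|g\|^2\le\int q^2\le(4M^2/\pi^2)\int(q')^2$, and (b) follows.
\end{proof}

We keep the notation (\ref{eq:gamma}) for the rest of the paper. As $N$ is large, $1\le\gamma N^2\le\pi^2$.

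\subsection{Meetings on the Weighted Graph}

Different tokens do not move independently. The next lemma is a form of Liggett's comparison inequality \cite[Ch.~VIII]{Liggett} that allows killing. We include its short proof.

\begin{lem}\label{product}
Let $W\subseteq\V$. Move tokens along the edges inside $W$ only, and kill a token at $x$ at rate $\kappa(x)\ge0$. Let $R_t$ be the semigroup of one such token, and let $A_t$ be the set occupied by the tokens started on $A\subseteq W$. For $g\ge0$,
\[
\E\Big[\prod_{x\in A_t}g(x);\ \text{none of these tokens is killed by time }t\Big]\le\prod_{x\in A}R_tg(x).
\]
\end{lem}
\begin{proof}
By continuity assume $g>0$. Let $G$ be the generator of $R_t$, and put $\Pi_g(A)=\prod_{x\in A}g(x)$. The generator of the killed set process maps $\Pi_g$ to
\[
\Pi_g(A)\Bigg[\sum_{x\in A}\frac{Gg(x)}{g(x)}-\sum_{\{x,y\}\subseteq A}w_{xy}\left(\frac{g(x)}{g(y)}+\frac{g(y)}{g(x)}-2\right)\Bigg].
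\]
The second sum is nonnegative. If $g$ is replaced by $g_s=R_{t-s}g$, the first sum is cancelled by the derivative in $s$. So $\Pi_{g_s}(A_s)$, set to zero after a killing, is a supermartingale on $[0,t]$.
\end{proof}

Taking $W=\V$, $\kappa=0$ and an indicator function $g$, we get
\begin{equation}\label{eq:occupy}
\Pr(k\text{ given tokens occupy a given set of }k\text{ nodes at time }t)\le(kp_t^*)^k .
\end{equation}

\begin{thm}\label{avoid}
Fix one token and $k\ge1$ other tokens, in any initial positions. The probability that the first token meets none of these $k$ tokens by time $t$ is at most $C^ke^{-(k+1)\mu t}$.
\end{thm}
\begin{proof}
Let $\Omega$ be the set of pairs $(y,A)$ with $|A|=k$ and $y\notin A$. Such a pair records the position of the first token and the set occupied by the others. Kill this chain when the first token meets one of the others, which happens at rate $\sum_{x\in A}w_{xy}$. Write its generator as $-(H_1+H_2)$. Here $H_1$ accounts for the moves of $y$ and half of the killing, and $H_2$ for the moves of $A$ and the other half. Both matrices are symmetric.

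The matrix $H_1$ has one block for each $A$, whose quadratic form is $\Q_A$ on functions vanishing on $A$. By Theorem \ref{gap}(b), its eigenvalues are at least $\mu$.

The matrix $H_2$ has one block for each $y$. This block describes the process of Lemma \ref{product} with $W=\V\setminus\{y\}$ and $\kappa(x)=w_{xy}/2$. The quadratic form for one token is $\Q_{\{y\}}$, so $R_t1\le\sqrt Ne^{-\mu t}$. By the lemma, every row sum of the nonnegative matrix $e^{-tH_2}$ is at most $N^{k/2}e^{-k\mu t}$. Letting $t\to\infty$ shows that the eigenvalues of $H_2$ are at least $k\mu$.

Consequently $\langle1,e^{-t(H_1+H_2)}1\rangle\le|\Omega|e^{-(k+1)\mu t}$, where $|\Omega|\le N^{k+1}/k!$. Now ignore all meetings before $t_0=4N^2$. By (\ref{eq:occupy}) and Lemma \ref{heat}, each state of $\Omega$ has probability at most $(2(k+1)/N)^{k+1}$ at time $t_0$. For $t\ge t_0$, the probability in the theorem is thus at most
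\[
\frac{(2(k+1))^{k+1}}{k!}\,e^{-(k+1)\mu(t-t_0)}\le C^ke^{-(k+1)\mu t},
\]
since $\mu t_0\le\pi^2$. For $t<t_0$, the right side exceeds 1 if $C$ is large enough.
\end{proof}

We also need a lower bound on the probability of an early meeting. It comes from a time-dependent version of the potential function argument in \cite{Coppersmith}\cite{Shang12}.

\begin{lem}\label{meet}
For $0<t\le2N^2$, the tokens started at $x\ne y$ meet by time $t$ with probability at least
\[
\frac1{8\sqrt{2t}}\int_0^tp_{2u}(x,y)\,du .
\]
\end{lem}
\begin{proof}
Let $\Phi_s(x,y)=\int_0^{t-s}p_{2u}(x,y)\,du$. By Lemma \ref{heat}, $0\le\Phi_s\le4\sqrt{2t}$. For $x\neq y$ we have $(\partial_s+L_x+L_y)\Phi_s(x,y)=0$, where $L_x$ and $L_y$ act on the two coordinates. The generator of the pair of tokens, killed at their first meeting time $\tau$, maps a function $\Phi$ to
\[
(L_x+L_y)\Phi(x,y)-w_{xy}\big(\Phi(x,x)+\Phi(y,y)-\Phi(x,y)\big).
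\]
Let $X_s,Y_s$ be the positions of the tokens. Since $\Phi_t=0$, Dynkin's formula gives
\[
\Phi_0(x,y)\le8\sqrt{2t}\;\E\int_0^{t\wedge\tau}w_{X_sY_s}\,ds=8\sqrt{2t}\,\Pr(\tau\le t).\qedhere
\]
\end{proof}

\subsection{Convergence Speed Analysis}

Let $\eta_t(x)$ be $1$, $-1$ or $0$ according as $x$ holds $S^+$, $S^-$ or a weak opinion at time $t$. Let $n_t$ be the number of $S^-$ opinions, and let $K_t=2n_t+D$ be the number of strong opinions. Both are nonincreasing.

Write $\delta_x$ for the indicator of $x$. Activating $xy$ adds $-\operatorname{sgn}(\eta(x)-\eta(y))(\delta_x-\delta_y)$ to $\eta$. Therefore
\begin{equation}\label{eq:drift}
d\eta_t=\big(L\eta_t+\Gamma(\eta_t)\big)\,dt+dM_t,\qquad
\Gamma(\eta)=\sum_{x:\,\eta(x)=1}\ \sum_{y:\,\eta(y)=-1}w_{xy}(\delta_x-\delta_y),
\end{equation}
where $M_t$ is a vector martingale. So $\eta_t$ follows the heat equation, up to noise and a correction due to annihilation. Studying two annihilating species through their signed density is a classical idea, see \cite{Bramson}. Our task is to control both errors on an arbitrary graph, and to pass from the signed density to $K_t$ with no loss in the rate.

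\begin{thm}\label{decay}
$\E K_t\le C(Ne^{-\gamma t}+D)$ for all $t\ge0$.
\end{thm}

For the proof, set
\[
h=(128\gamma N)^{-2},\qquad \beta=2\gamma h=\frac{\sqrt h}{64N},\qquad r=e^{-\beta},\qquad t_j=2hj .
\]
Both $h/N^2$ and $\beta$ lie between a positive absolute constant and $1/2$. We abbreviate $n_{t_j}$ and $K_{t_j}$ to $n_j$ and $K_j$, and define
\[
F_j=\sqrt N\,\big\|P_h(\eta_{t_j}-D/N)\big\|\le N .
\]
This measures how far apart the two kinds of strong opinions are. The next lemma says that they annihilate quickly when $F_j$ is small.

\begin{lem}\label{local}
$\E n_{j+1}\le(1-2\beta)\,\E n_j+\beta\,\E F_j$ for $j\ge0$.
\end{lem}
\begin{proof}
Condition on $\eta=\eta_{t_j}$, with positive and negative parts $\eta^\pm$, and drop the index $j$. For $u\ge h$ we have $\|P_u|\eta|\|^2\ge K^2/N$ by Cauchy--Schwarz, and $\|P_u\eta\|^2\le(D^2+F^2)/N$. Hence
\[
4\langle\eta^+,P_{2u}\eta^-\rangle=\|P_u|\eta|\|^2-\|P_u\eta\|^2\ge\frac{K^2-D^2-F^2}N\ge\frac{2nK-F^2}N .
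\]
Consider the pairs of tokens that carry $S^+$ and $S^-$ at time $t_j$. Apply Lemma \ref{meet} with $t=2h$, keeping only $u\in[h,2h]$ in the integral. The expected number of these pairs that meet during $(t_j,t_{j+1}]$ is at least
\[
\frac{h}{16\sqrt h}\cdot\frac{2nK-F^2}{4N}=\beta(2nK-F^2).
\]
If a pair meets, at least one of its tokens is annihilated in this period. The two tokens of one annihilation belong to at most $n+(n+D)=K$ pairs. So the expected number of annihilations is at least $\beta(2n-F^2/K)$. If $F\le2n$, then $F\le K$, and this is at least $\beta(2n-F)$. If $F>2n$, the lower bound $\beta(2n-F)$ holds trivially.
\end{proof}

\begin{lem}\label{linear}
$\E F_{j+1}\le r\,\E F_j+C\,\E\big[K_{j-1}^{1/2}+K_{j-1}^{3/2}N^{-1/2}\big]$ for $j\ge1$.
\end{lem}
\begin{proof}
Condition on the history up to $t_{j-1}$, and write $K=K_{j-1}$. For $s\in[t_j,t_{j+1}]$ put $u=h+t_{j+1}-s\in[h,3h]$. By (\ref{eq:drift}),
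\begin{equation}\label{eq:duhamel}
P_h(\eta_{t_{j+1}}-D/N)=P_{2h}P_h(\eta_{t_j}-D/N)+\int_{t_j}^{t_{j+1}}P_u\,dM_s+\int_{t_j}^{t_{j+1}}P_u\Gamma(\eta_s)\,ds .
\end{equation}
By Theorem \ref{gap}(a), the first term has norm at most $rF_j/\sqrt N$.

For an edge $e=xy$ let $\xi_e(u)=\|P_u(\delta_x-\delta_y)\|$. Lemma \ref{heat} gives
\begin{equation}\label{eq:trace}
\int_h^{3h}\sum_ew_e\xi_e(u)^2\,du=\sum_z\int_h^{3h}\Q\big(p_u(z,\cdot)\big)\,du\le\frac12\sum_zp_{2h}(z,z)\le C .
\end{equation}
A token that is strong at time $s$ was strong at time $t_{j-1}$, and $s-t_{j-1}\ge2h$. By (\ref{eq:occupy}) and Lemma \ref{heat}, a given edge has a strong opinion on at least one end with probability at most $CK/N$. It has strong opinions on both ends with probability at most $CK^2/N^2$.

An activation changes $\eta$ only if some end holds a strong opinion. By the martingale isometry and (\ref{eq:trace}), the second term of (\ref{eq:duhamel}) has expected squared norm at most $CK/N$.

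Let $a_e(s)\le CK^2/N^2$ be the probability that the ends of $e$ hold opposite strong opinions at time $s$. The integral $\int\sum_ew_ea_e\,ds$ is the expected number of annihilations in the period, so it is at most $K$. The third term of (\ref{eq:duhamel}) thus has expected norm at most
\[
\int\sum_ew_ea_e\xi_e\,ds\le K^{1/2}\left(\int\sum_ew_ea_e\xi_e^2\,ds\right)^{1/2}\le\frac{CK^{3/2}}N .
\]
Multiply the three bounds on the norms by $\sqrt N$ and remove the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decay}]
We first get a rough bound on $K_t$. If $n_t\ge k\ge1$, then some initially negative token has met none of some $k$ initially positive tokens. By Theorem \ref{avoid},
\[
\Pr(n_t\ge k)\le N\binom NkC^ke^{-k\mu t}\le N\left(\frac{C_1Ne^{-\mu t}}k\right)^k
\]
for an absolute constant $C_1$. For $k=\lceil eC_1Ne^{-\mu t}+4\ln N\rceil$ this is at most $N^{-3}$. Since $K_t\le N$ always, it follows that
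\begin{equation}\label{eq:rough}
\E\big[K_j^{3/2}N^{-1/2}\big]\le\theta_j\,\E K_j+N^{-2},\qquad
\theta_j=C\left(e^{-\mu t_j/2}+\sqrt{\frac{D+\ln N}N}\right).
\end{equation}

Let $b_j=Nr^j=Ne^{-\gamma t_j}$, and let $J$ be the largest index with $b_J\ge D$. Then $J\le C\ln(N/D)$. Put
\[
y_j=\max\{\E n_j,\E F_j\},\qquad Z_j=\max\{1,\,y_0/b_0,\dots,y_j/b_j\}.
\]
We have $Z_0\le Z_1\le1/r$, and $\E K_j\le3Z_jb_j$ for $j\le J$. Lemma \ref{local} gives $\E n_{j+1}\le(1-\beta)y_j\le ry_j$. Combining this with Lemma \ref{linear}, Jensen's inequality and (\ref{eq:rough}), we get, for $1\le j<J$,
\[
y_{j+1}\le ry_j+CZ_jb_{j-1}\big(b_{j-1}^{-1/2}+\theta_{j-1}\big).
\]
Dividing by $b_{j+1}=r^2b_{j-1}$ yields
\[
Z_{j+1}\le Z_j\Big(1+C\big(b_{j-1}^{-1/2}+\theta_{j-1}\big)\Big).
\]
The terms $b_j^{-1/2}$ and $e^{-\mu t_j/2}$, for $j\le J$, form geometric series with bounded sums. Also $J\sqrt{(D+\ln N)/N}\le C$, because $\sqrt x\ln(1/x)$ is bounded on $(0,1]$ and $(\ln N)^3/N$ is bounded. Hence $Z_J\le C$, and $\E K_j\le Cb_j$ for $j\le J$. The theorem follows because $K_t$ is nonincreasing and $b_J<D/r$.
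\end{proof}

\begin{cor}\label{stages}
On every connected graph, and for all initial votes with margin $D$,
\begin{align*}
\text{Stage 1:}\quad&\E T_1\le\frac{N^2}{\pi^2}\ln\frac ND+CN^2,\\
\text{Stage 2:}\quad&\E T_2\le\frac{4N^2\ln N}{\pi^2(D+1)}+CN^2 .
\end{align*}
\end{cor}
\begin{proof}
We use the identity $\int_0^\infty\min\{1,Ae^{-\alpha t}\}\,dt=(1+\ln A)/\alpha$ for $A\ge1$.

At time $t_*=\gamma^{-1}\ln(N/D)$, Theorem \ref{decay} gives $\E K_{t_*}\le CD$. Condition on the state at that time, and write $n=n_{t_*}$, $K=K_{t_*}$. If $T_1>t_*+t$, then one of the $n$ tokens carrying $S^-$ and $D$ of the $n+D$ tokens carrying $S^+$ are still strong at time $t_*+t$. The former has then met none of the latter. There are at most $n\binom{n+D}D\le2^K$ choices of these tokens. By Theorem \ref{avoid}, the event has probability at most $2^KC^De^{-(D+1)\mu t}$. The expected remaining time is therefore at most $CN^2K/D$, and $\E T_1\le t_*+CN^2$.

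In Stage 2 there are $D$ tokens that carry $S^+$ permanently. Each negative token becomes positive for good when it meets one of them. Applying Theorem \ref{avoid} from time $T_1$ gives $\Pr(T_2>t)\le NC^De^{-(D+1)\mu t}$. Hence $\E T_2\le\ln N/((D+1)\mu)+CN^2$.

Substituting (\ref{eq:gamma}) into these two bounds proves the corollary.
\end{proof}

Multiplying by $N$ gives the upper bounds in (\ref{eq:main}) and (\ref{eq:main1}).

\section{Line Networks}
\label{sec:line}

Let $\mathcal{G}$ be the line with nodes $1,\dots,N$ in order. Its two end edges have rate $3/2$, and the other edges have rate 1. We call the votes \emph{sorted} if the first $m=(N-D)/2$ nodes are negative and the rest are positive.

\begin{thm}\label{line}
On the line with sorted votes and any margin $D\ge1$,
\[
\E T_1=\frac{N^2}{\pi^2}\ln\frac ND+O(N^2),\qquad \E T_2\le2N^2 .
\]
If $D\le N/2$ and $N$ is large, then also $\E T_1\ge N^2/96$.
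\end{thm}
\begin{proof}
In Stage 2, follow one strong token. Once it has visited node 1 and then node $N$, it has met every other token. By the commute time identity \cite{Aldous}, an expected hitting time is at most $N$ times the effective resistance, hence at most $N^2$. So $\E T_2\le2N^2$.

Corollary \ref{stages} gives the upper bound on $\E T_1$. The lower bound is trivial for $D>N/2$, so assume $N/4\le m\le N/2$. Opposite strong opinions cannot pass each other, so every $S^-$ stays to the left of every $S^+$. By (\ref{eq:drift}), $\langle\phi,\Gamma(\eta_t)\rangle\ge0$ for every nondecreasing $\phi$.

\emph{The bound $N^2/96$.}
Let $\psi(i)=\max\{m+1-i,0\}$. This function is nonincreasing and $\sum_i|L\psi(i)|=3$. So $\langle\psi,\eta_t\rangle-3t$ is a supermartingale. We have $\langle\psi,\eta_0\rangle\le-m^2/2$ and $\langle\psi,\eta_{T_1}\rangle\ge0$. Optional stopping gives $\E T_1\ge m^2/6\ge N^2/96$.

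\emph{The logarithmic bound.}
We follow an approximate eigenfunction and bound its variance, as in Wilson's method \cite{Wilson}. Let
\[
\phi(i)=-\cos\frac{\pi(i-1/2)}N,\qquad \lambda=2-2\cos\frac\pi N\in\Big[\frac4{N^2},\frac{\pi^2}{N^2}\Big].
\]
If all rates were 1, we would have $L\phi=-\lambda\phi$. The increments of $\phi$ on the two end edges are $O(N^{-2})$, so in our network $\sum_i|L\phi(i)+\lambda\phi(i)|\le C/N^2$. Put $Y_t=\langle\phi,\eta_t\rangle$ and $b(t)=Ne^{-\lambda t}$. Then
\[
Y_0=\frac{\sin(\pi m/N)}{\sin(\pi/(2N))}\ge\frac N3 .
\]
As $\phi$ is increasing, (\ref{eq:drift}) gives
\[
Y_t\ge\frac{b(t)}3-C+\zeta_t,\qquad \zeta_t=\int_0^te^{-\lambda(t-s)}\langle\phi,dM_s\rangle .
\]
For $s\le\lambda^{-1}\ln(N/D)$ we have $(\lambda-\gamma)s\le C$ by (\ref{eq:gamma}), and so $\E K_s\le Cb(s)$ by Theorem \ref{decay}. The jumps of $Y$ have size at most $\pi/N$ and occur at rate at most $3K_s$. For $t$ in the same range, therefore,
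\[
\E\zeta_t^2\le\frac C{N^2}\int_0^te^{-2\lambda(t-s)}b(s)\,ds\le Cb(t).
\]
Let $t'=\lambda^{-1}\ln(N/(C_2D))$, where $C_2$ is a large absolute constant. If $t'\le0$ there is nothing to prove. For $t\le t'$, the event $T_1\le t$ implies $Y_t\le D$, and hence $\zeta_t\le-b(t)/6$. Chebyshev's inequality gives $\Pr(T_1\le t)\le C/b(t)$. Thus
\[
\E T_1\ge t'-\int_0^{t'}\frac C{b(t)}\,dt\ge t'-\frac C\lambda\ge\frac{N^2}{\pi^2}\ln\frac ND-CN^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Corollary \ref{stages} and Theorem \ref{line} give (\ref{eq:main}) and (\ref{eq:main1}). Now let $D\le N/2$. Both $1$ and $\ln N/(D+1)$ are $O(\ln(N/D))$, so $\T(N,D)=O(N^3\ln(N/D))$. The matching lower bound follows from (\ref{eq:main}) when $N/D$ exceeds a large constant, and from $\E T_1\ge N^2/96$ on the line otherwise.
\end{proof}

\section{Conclusions}
\label{sec:end}

For the algorithm of \cite{Benezit} with uniform neighbor selection, the worst-case expected convergence time has order $N^3\log(N/D)$ for all margins $1\le D\le N/2$. The line is the slowest network for Stage 1, up to $O(N^3)$ ticks, at every margin. It is asymptotically the slowest network for the whole algorithm when $D\to\infty$ and $D=o(N)$.

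For fixed $D$ we have not determined the leading constant. Our bounds place the coefficient of $N^3\ln N$ between $1/\pi^2$ and $(1+4/(D+1))/\pi^2$. The gap comes entirely from Stage 2. On a line, a weak opinion cannot avoid a strong opinion that travels from end to end. Cycles and branches give it room to do so, and it remains open whether this makes some other network slower when the vote is nearly tied.

\end{document}
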